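# A SHORT PROOF OF THE EL ABDOUNI–THIBAULT MULTIPLIER RULE FOR SET–VALUED OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrange–Kuhn–Tucker rule of El Abdouni and Thibault concerns weak Pareto solutions of problems with pseudo–Lipschitzian set–valued data, metrically regular constraints and a convex ordering set with nonempty interior. It is proved here, in arbitrary normed spaces, directly from the definition of the approximate subdifferential. The proof uses no scalarization, no exact penalization theorem and no subdifferential sum rule.

*Mathematics Subject Classification.* 49J52, 49J53, 90C29.

*Key words and phrases.* Lagrange multipliers, set–valued mappings, approximate coderivatives, metric regularity, nonconvex separation.

**Introduction.** H.W. Corley [5] gave necessary conditions for the problem

$$(P)\qquad \text{Minimize } F(x)\quad\text{subject to } x\in S \text{ and } G(x)\cap D\neq\emptyset$$

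through a tangent derivative of the pair of set–valued mappings $(F,G)$ restricted to $S$. B. El Abdouni and L. Thibault [8] obtained conditions in which $F$, $G$ and $S$ appear separately. Their main result [8, Theorem 3.7] is set in Banach spaces, with closed data and a convex ordering set $K$ which has nonempty interior but need not be a cone. If $F$ and $G$ are pseudo–Lipschitzian and the constraints are metrically regular, it provides at a weak local Pareto solution, for large $k$, a nonzero $y^*$ nonnegative on $K$ and some $z^*\in k\,\partial_A d(\bar z;D)$ such that

$$0\in D_A^*F(\bar x,\bar y)(y^*)+D_A^*G(\bar x,\bar z)(z^*)+k\,\partial_A d(\bar x;S).$$

The proof in [8] constructs a scalarizing seminorm and studies its subgradients. It then applies Clarke's exact penalization [4], by way of a distance estimate built on results of Rockafellar and Thibault, and ends with the sum rule of A.D. Ioffe [11]. Later rules for related problems, such as those of T.X.D. Ha [9], of M. Apetrii, M. Durea and R. Strugariu [1] and of A. Oussarhan and T. Amahroq [13], also pass through a scalar problem and subdifferential calculus.

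Scalarization can be avoided by the extremal principle of Kruger and Mordukhovich (see [12]) and related variational arguments. This is the approach of X.Y. Zheng and K.F. Ng [15] and of N.D. Cuong, A.Y. Kruger and N.H. Thao [6]. It relies on a variational principle and a sum rule. Moreover it normalizes all the dual vectors together, so that further work is needed to keep $y^*$ nonzero in the limit.

The purpose of this note is to prove the full theorem of [8] with none of these tools. There are two short steps.

1. The product $C$ of the five sets of the problem meets a diagonal subspace $M$. When $M$ is pushed in a direction $e$ supplied by an interior point of $K$, it locally moves away from $C$ at a linear rate (Proposition 2.2).
2. Such a linear rate always yields a normal to $C$ which vanishes on $M$ and is positive at $e$ (Lemma 3.1).

The components of this normal are the multipliers. As $e$ is a fixed vector, the lower bound at $e$ survives weak–star limits, and $y^*\ne0$ needs no separate argument. The only theorems quoted in this proof are those of Rademacher, Fubini, Hahn–Banach and Banach–Alaoglu. Section 4, which the main proof does not use, recovers the Fritz John rule of [8], under its completeness, closedness and stability assumptions, from the same lemma and Ekeland's principle.

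The ingredients have precedents. Obtaining normals by translating sets is the idea of the extremal principle and of the separation theorem of J.M. Borwein and A. Jofré [3]. The linear rate is a geometric form of Clarke's calmness [4]. Reading multipliers from a perturbed value function is a method found in Clarke [4] and Rockafellar [14], and the passage through finite dimensional subspaces is Ioffe's [11]. The contribution here is the short route which their combination gives.

**1. Preliminaries.** Throughout, $X$, $Y$, $Z$ and $E$ are real normed spaces, and products carry the sum norm. We write $d(\cdot\,;C)$ for the distance to a set $C$, and $Gr\,F$ for the graph of a set–valued mapping $F$.

For a Lipschitz function $f:E\to\mathbb R$ and a finite dimensional subspace $L$ of $E$, put

$$f^-(u;v):=\liminf_{s\downarrow0}s^{-1}[f(u+sv)-f(u)],$$

$$\Gamma_L:=\{(u,u^*)\in E\times E^*:\ \langle u^*,v\rangle\le f^-(u;v)\ \text{ for all } v\in L\}.$$

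The *approximate subdifferential* $\partial_Af(u)$ consists of those $u^*$ for which $(u,u^*)$ lies in the closure of every $\Gamma_L$, where $E$ has the norm topology and $E^*$ the weak–star topology. This is the definition used in [8]. The Clarke subdifferential $\partial_Cf(u)$ consists of those $u^*$ for which

$$\langle u^*,v\rangle\le\limsup_{a\to u,\ s\downarrow 0}s^{-1}[f(a+sv)-f(a)]\quad\text{for all }v\in E.$$

We abbreviate $\partial_A d(\cdot\,;C)(u)$ to $\partial_Ad(u;C)$. Two facts can be read from the definition.

(a) If $u^*\in\partial_Af(u)$, the choice $L=\mathbb Rv$ gives $\langle u^*,v\rangle\le\limsup_{a\to u}f^-(a;v)$. Hence $\partial_Af(u)\subset\partial_Cf(u)$, and $\langle u^*,v\rangle\le f(u+v)-f(u)$ when $f$ is convex.

(b) If $u^*\in\partial_Ad(u;C_1\times\dots\times C_p)$, then $u_i^*\in\partial_Ad(u_i;C_i)$ for each $i$. Indeed, the distance to the product is the sum of the distances, and one may take $L$ inside the $i$-th factor.

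The approximate coderivative of $F:X\rightrightarrows Y$ at $(\bar x,\bar y)\in Gr\,F$ is given by

$$D_A^*F(\bar x,\bar y)(y^*):=\{x^*:\ (x^*,-y^*)\in\mathbb R_+\,\partial_Ad(\bar x,\bar y;Gr\,F)\},$$

and $D_C^*F$ is defined likewise with $\partial_C$. The mapping $F$ is *pseudo–Lipschitzian* around $(\bar x,\bar y)$ (see Aubin [2]) if there is $\ell\geq1$ with the following property: for all $(x,y)\in Gr\,F$ near $(\bar x,\bar y)$ and all $x'$ near $\bar x$,

$$\text{some } y'\in F(x') \text{ satisfies } \|y'-y\|\le\ell\|x'-x\|.\tag{1.1}$$

**2. Metric regularity.** Consider $F:X\rightrightarrows Y$, $G:X\rightrightarrows Z$, $S\subset X$ and $D\subset Z$. Denote the feasible set of $(P)$ by

$$A:=\{x\in S:\ G(x)\cap D\ne\emptyset\}.$$

The following *standing assumptions* hold in the rest of the note.

- $K$ is a convex subset of $Y$ with $\operatorname{int}K\neq\emptyset$ and $0\in K\setminus\operatorname{int}K$.
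- $\bar x\in A$ is a weak local Pareto solution of $(P)$ in $\bar y\in F(\bar x)$. This means that $\bar y-y\notin\operatorname{int}K$ for all $x\in A$ near $\bar x$ and all $y\in F(x)$.
- $\bar z\in G(\bar x)\cap D$, and $F$ and $G$ are pseudo–Lipschitzian, with constant $\ell\ge1$, around $(\bar x,\bar y)$ and $(\bar x,\bar z)$ respectively.

**Definition 2.1** ([8]). The mapping $G$ is *metrically regular* around $(\bar x,\bar z)$ relative to $S\times D$ if, for some $\gamma>0$,

$$d(x,z;(S\times D)\cap Gr\,G)\le\gamma\,d(z;G(x))\tag{2.1}$$

for all $(x,z)\in S\times D$ near $(\bar x,\bar z)$.

The first component of a point of $(S\times D)\cap Gr\,G$ is feasible. So (2.1) implies the following condition, which is all we shall use: for some $\gamma>0$,

$$d(x;A)\le\gamma\,d(z;G(x))\quad\text{for all }(x,z)\in S\times D\text{ near }(\bar x,\bar z).\tag{2.2}$$

Fix $b\in\operatorname{int}K$. In the space $(X\times Y)\times(X\times Z)\times X\times Y\times Z$ put

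$$\begin{aligned}
C&:=Gr\,F\times Gr\,G\times S\times(\bar y-K)\times D,\\
M&:=\{(x,y,x,z,x,y,z):\ x\in X,\ y\in Y,\ z\in Z\},\\
\bar u&:=(\bar x,\bar y,\bar x,\bar z,\bar x,\bar y,\bar z)\in C,\qquad e:=(0,0,0,0,0,b,0).
\end{aligned}\tag{2.3}$$

**Proposition 2.2.** *Under the standing assumptions and (2.2), there is $c>0$ such that*

$$d(\bar u+m+te;C)\ge ct$$

*for all sufficiently small $m\in M$ and $t>0$.*

*Proof.* By translation we may take $\bar u=0$. If the assertion fails, there are sequences $m_n\to0$ in $M$, $t_n\downarrow0$ and $u_n\in C$ with $u_n=m_n+t_ne+o(t_n)$. Take $n$ large, drop the index, and write

$$u=(x_1,y_1,x_2,z_2,x,-q,z),$$

where $y_1\in F(x_1)$, $z_2\in G(x_2)$, $x\in S$, $q\in K$ and $z\in D$. All these points tend to $0$, and

$$x_1=x+o(t),\quad x_2=x+o(t),\quad z_2=z+o(t),\quad y_1=-q-tb+o(t).$$

By (1.1) for $G$ we have $d(z;G(x))\le\|z-z_2\|+\ell\|x-x_2\|=o(t)$. So (2.2) gives $x'\in A$ with $x'=x+o(t)$, and (1.1) for $F$ gives $y'\in F(x')$ with $y'=y_1+o(t)$. For large $n$, the convexity of $K$ then yields

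$$-y'=(1-t)q+t\,(b+q+o(1))\in(1-t)K+t\operatorname{int}K\subset\operatorname{int}K.$$

Since $x'\to0$, this contradicts optimality. □

**3. Necessary optimality conditions.** The next lemma turns a linear rate into a normal vector. The main theorem needs only the case $\eta=0$. The parameter $\eta$ is included for Section 4.

**Lemma 3.1.** *Let $C$ be any subset and $M$ any linear subspace of a normed space $E$. Let $\bar u\in C$, $e\in E$, $c>0$ and $\eta\ge0$ satisfy*

$$d(\bar u+m+te;C)+\eta\|m\|\ge ct\tag{3.1}$$

*for all sufficiently small $m\in M$ and $t>0$. Then there is $u^*\in\partial_Ad(\bar u;C)$ with*

$$\|u^*\|\le1,\qquad\langle u^*,e\rangle\ge c,\qquad\langle u^*,v\rangle\le\eta\|v\|\ \text{ for all }v\in M.$$

*Proof.* Take $\bar u=0$ and put $f:=d(\cdot\,;C)$. Fix $\varepsilon>0$ and a finite dimensional subspace $L$ containing $e$. For $u\in L$ define

$$V(u):=\min_{m\in M\cap L}\,\big[f(u+m)+(\eta+\varepsilon)\|m\|\big].$$

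The minimum exists by coercivity, and every minimizer satisfies

$$\varepsilon\|m\|\le V(u)\le f(u)\le\|u\|.\tag{3.2}$$

The function $V$ is $1$–Lipschitz and $V(0)=0$. By (3.1) and (3.2), $V(te)\ge ct$ for all small $t>0$. Fix such a $t$ with $t\|e\|<\varepsilon^2$.

By Rademacher's theorem, the Lipschitz function $V$ is differentiable almost everywhere on $L$. So, by Fubini's theorem, for almost every $h\in L$,

$$V(h+te)-V(h)=\int_0^tV'(h+se)\,e\;ds.$$

For small $h$ the left side exceeds $(c-\varepsilon)t$. Hence $V$ has a point of differentiability $u$ with $\|u\|<\varepsilon^2$ and $V'(u)e>c-\varepsilon$. By the Hahn–Banach theorem, $V'(u)$ extends to some $a^*\in E^*$ with $\|a^*\|\le1$.

Let $m$ be a minimizer for $V(u)$ and put $a:=u+m$. Then $\|a\|<\varepsilon^2+\varepsilon$ by (3.2). For $s>0$, testing the minimum which defines $V(u+sv)$ first with $m$ and then with $m-sv$ gives

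$$\begin{aligned}
V(u+sv)-V(u)&\le f(a+sv)-f(a)&&\text{for }v\in L,\\
V(u+sv)-V(u)&\le(\eta+\varepsilon)s\|v\|&&\text{for }v\in M\cap L.
\end{aligned}$$

Divide by $s$ and let $s\downarrow0$. Together with the choice of $u$, this shows that

$$(a,a^*)\in\Gamma_L,\qquad\langle a^*,e\rangle>c-\varepsilon,\qquad\langle a^*,v\rangle\le(\eta+\varepsilon)\|v\|\ \text{ on }M\cap L.\tag{3.3}$$

As $L$ increases and $\varepsilon\downarrow0$, the pairs $(a,a^*)$ form a net with $a\to0$. By the Banach–Alaoglu theorem, $a^*$ converges weak–star along a subnet to some $u^*$ with $\|u^*\|\le1$. Since $\Gamma_L$ decreases as $L$ increases, $(0,u^*)$ lies in the closure of every $\Gamma_L$, that is, $u^*\in\partial_Af(0)$. The two inequalities in (3.3) pass to the limit. □

We now obtain the main theorem.

**Theorem 3.2.** *Let the standing assumptions hold. Suppose that $G$ is metrically regular around $(\bar x,\bar z)$ relative to $S\times D$, or only that (2.2) holds. Then for every $k>0$ there is $(y^*,z^*)\in Y^*\times Z^*$ with $y^*\ne0$ such that*

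$$\langle y^*,y\rangle\ge0\ \text{ for all }y\in K,\qquad z^*\in k\,\partial_Ad(\bar z;D),\tag{3.4}$$

$$0\in D_A^*F(\bar x,\bar y)(y^*)+D_A^*G(\bar x,\bar z)(z^*)+k\,\partial_Ad(\bar x;S).\tag{3.5}$$

*The same relations hold with $\partial_C$ and $D_C^*$ in place of $\partial_A$ and $D_A^*$.*

*Proof.* Proposition 2.2 allows us to apply Lemma 3.1, with $\eta=0$, to the data (2.3). The resulting $u^*\in\partial_Ad(\bar u;C)$ vanishes on the subspace $M$, so it has the form

$$u^*=(x_1^*,-y^*,x_2^*,-z^*,x_3^*,y^*,z^*)\quad\text{with}\quad x_1^*+x_2^*+x_3^*=0.$$

Since $\langle y^*,b\rangle=\langle u^*,e\rangle>0$, we have $y^*\ne0$. By (b),

$$x_1^*\in D_A^*F(\bar x,\bar y)(y^*),\qquad x_2^*\in D_A^*G(\bar x,\bar z)(z^*),$$

$$x_3^*\in\partial_Ad(\bar x;S),\qquad y^*\in\partial_Ad(\bar y;\bar y-K),\qquad z^*\in\partial_Ad(\bar z;D).$$

The distance to $\bar y-K$ is convex, so (a) gives $\langle y^*,-y\rangle\le d(\bar y-y;\bar y-K)=0$ for all $y\in K$. This proves (3.4) and (3.5) for $k=1$. Multiplying $u^*$ by $k$ gives the general case, and the Clarke version follows from (a). □

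**Remarks.** 1) Theorem 3.2 contains [8, Theorem 3.7]. The completeness of the spaces and the closedness of $Gr\,F$, $Gr\,G$, $S$ and $D$, which are assumed there, have not been used.

2) No novelty is claimed for the statement of Lemma 3.1. In a Banach space it also follows from Ioffe's calculus [11], since $(m,t)\mapsto d(\bar u+m+te;C)+\eta\|m\|-ct$ has a local minimum at the origin. For a reader who grants that calculus, as [8] does, Proposition 2.2 alone replaces Proposition 2.6, Lemmas 3.1 and 3.2 and the penalization step of [8].

**4. The nonregular case.** This section shows that Lemma 3.1 also gives the Fritz John rule of [8]. The use of Ekeland's principle when regularity fails follows Ioffe [10] and [8, Section 2].

We recall two notions from [8]. Consider sequences $(x_n,z_n)\to(\bar x,\bar z)$ in $Gr\,G$ and $(x_n^*,z_n^*)\in\partial_Ad(x_n,z_n;Gr\,G)$ such that $\|z_n^*\|$ has a nonzero limit. The mapping $G$ is *partially normally stable* at $(\bar x,\bar z)$ if every weak–star cluster point $(x^*,z^*)$ of every such sequence $(x_n^*,z_n^*)$ is nonzero. It is *partially uniformly normally stable* if one always has $z^*\ne0$. The latter property is automatic when $Z$ is finite dimensional.

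Ekeland's principle [7] will be used in the following form. If $\varphi\ge0$ is continuous on a closed subset $C$ of a Banach space, $v\in C$ and $\sigma>0$, then some $\hat u\in C$ satisfies

$$\sigma\|\hat u-v\|\le\varphi(v)\qquad\text{and}\qquad\varphi(\hat u)\le\varphi(u)+\sigma\|u-\hat u\|\ \text{ for all }u\in C.$$

**Theorem 4.1.** *In addition to the standing assumptions, let $X$ and $Z$ be Banach spaces and let $Gr\,G$, $S$ and $D$ be closed. Assume one of the following:*

i) *$G$ is partially uniformly normally stable at $(\bar x,\bar z)$;*

ii) *$G$ is partially normally stable at $(\bar x,\bar z)$ and $D_A^*G(\bar x,\bar z)(0)\cap(-\partial_Ad(\bar x;S))=\{0\}$.*

*Then (2.2) holds, or there is a nonzero $z^*\in\partial_Ad(\bar z;D)$ with*

$$0\in D_A^*G(\bar x,\bar z)(z^*)+\partial_Ad(\bar x;S).\tag{4.1}$$

*In both cases, for every $k>0$, some nonzero pair $(y^*,z^*)$ satisfies (3.4), (3.5) and their Clarke versions.*

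*Proof.* If (2.2) holds, apply Theorem 3.2. Suppose that it fails, and take $(\bar x,\bar z)=(0,0)$. In $(X\times Z)^2$ consider now

$$C:=Gr\,G\times S\times D,\qquad M:=\{(x,z,x,z):\ x\in X,\ z\in Z\},$$

and the $2\ell$–Lipschitz function $\varphi(x,z,x',z'):=2\ell\|x-x'\|+\|z-z'\|$.

Since (2.2) fails, there are $(a_n,b_n)\to(0,0)$ in $S\times D$ and $c_n\in G(a_n)$ with

$$n\|c_n-b_n\|<d(a_n;A)\le\|a_n\|.$$

Apply Ekeland's principle at $v_n:=(a_n,c_n,a_n,b_n)$ with $\sigma=1/n$. It gives $u_n=(x_n,z_n,x_n',z_n')\in C$ such that $\|u_n-v_n\|<d(a_n;A)$ and

$$\varphi(u_n)\le\varphi(u)+n^{-1}\|u-u_n\|\quad\text{for all }u\in C.\tag{4.2}$$

In particular $u_n\to0$ and $x_n'\notin A$.

We claim that $z_n\ne z_n'$ for all large $n$. If $z_n=z_n'$, then $\delta:=\|x_n-x_n'\|>0$, because $x'_n\notin A$. By (1.1) there is $z\in G(x_n')$ with $\|z-z_n\|\le\ell\delta$. Taking $u=(x_n',z,x_n',z_n')$ in (4.2) gives $2\ell\delta\le\ell\delta+(1+\ell)\delta/n$, which is false for $n\ge3$.

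For large $n$ put $e_n:=\|z_n'-z_n\|^{-1}(0,z_n'-z_n,0,0)$. If $m\in M$ and $0<t\le\|z_n'-z_n\|$, the point $w:=u_n+m+te_n$ satisfies $\varphi(w)=\varphi(u_n)-t$. So (4.2) gives

$$t\le2\ell\|u-w\|+n^{-1}(\|u-w\|+\|m\|+t)\quad\text{for all }u\in C,$$

and therefore $d(w;C)+n^{-1}\|m\|\ge t/(6\ell)$. Lemma 3.1 provides $u_n^*\in\partial_Ad(u_n;C)$ with

$$\|u_n^*\|\le1,\qquad\langle u_n^*,e_n\rangle\ge1/(6\ell),\qquad\langle u_n^*,v\rangle\le n^{-1}\|v\|\ \text{ on }M.$$

By (b), the first two components $(x_n^*,z_n^*)$ of $u_n^*$ belong to $\partial_Ad(x_n,z_n;Gr\,G)$. Moreover $\|z_n^*\|\ge1/(6\ell)$.

Pass to a subsequence along which $\|z_n^*\|$ converges, and take a weak–star cluster point of $(u_n^*)$. It vanishes on $M$, so it has the form $(x^*,-z^*,-x^*,z^*)$. It belongs to $\partial_Ad(0;C)$, since the graph of $\partial_Ad(\cdot\,;C)$ is by definition an intersection of closed sets. Thus, by (b),

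$$x^*\in D_A^*G(\bar x,\bar z)(z^*),\qquad-x^*\in\partial_Ad(\bar x;S),\qquad z^*\in\partial_Ad(\bar z;D).$$

Under i) we have $z^*\ne0$. Under ii), $z^*=0$ would force $x^*=0$, contrary to partial normal stability. So (4.1) holds with $z^*\neq0$.

Finally, $(\bar x,\bar y)$ minimizes $d(\cdot\,;Gr\,F)$, whence $0\in D_A^*F(\bar x,\bar y)(0)$. The pair $(0,kz^*)$ therefore satisfies (3.4) and (3.5), and (a) gives the Clarke versions. □

Theorem 4.1 contains [8, Theorem 3.11]. Together with Theorem 3.2 it also gives Corollaries 3.8 and 3.10 of [8], whose qualification condition excludes (4.1).
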